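# Guaranteed performance regions for uncertain linear systems with output feedback

Claude

*Autonomous unpublished manuscript*

**Keywords:** approachability, linear systems, multi-objective $H_\infty$ control, adaptive control

## Abstract

A controller operates a discrete-time linear system and is judged by several quadratic performance measures that it cannot observe. The system is known only to lie in a compact family satisfying the standard regularity conditions of $H_\infty$ control, and the disturbance is an arbitrary bounded sequence. Which ratios of output power to disturbance power can be guaranteed in the long run?

We answer this question exactly. Blackwell's half-space test is no longer sufficient. Its place is taken by a family of ordinary $H_\infty$ problems, in which several copies of the system are driven by disturbances that look identical to the controller. One nonlinear controller attains the resulting level, and every lower level is excluded by stationary disturbances. Ignorance of the transfer function from control to measurement costs nothing in the long run. The best linear time-invariant controller can be worse by an arbitrarily large factor.

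## 1. Introduction

Suppose that you are designing an active suspension. Passenger acceleration, suspension travel and actuator effort should all be small relative to the roughness of the road, and the acceptable tradeoffs among them form a convex region. The sensors do not reveal all of these quantities, the load of the vehicle is unknown, and no statistical model of the road is trusted. Is there a controller that keeps the time-average performance in the region for every load and every road?

Questions of this type go back to Blackwell [BL4]. In a repeated game with vector payoffs, he showed that a player can steer the average payoff to a closed convex set exactly when he can do so for each half-space containing it. Otherwise the opponent can keep the average away from the set.

Shimkin and Shwartz [SS19] carried this alternative over to controlled Markov chains. Their strategy selects a direction at each return to a fixed state, and follows a stationary strategy until the next return. They proposed the theory as a tool for the worst-case analysis of uncertain systems, with Nature as the opponent, and asked what can be done without recurrence. Finite games without recurrence are studied in [MI13, FL6], and repeated games with unobserved payoffs in [PE14, MA12].

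For linear systems, worst-case design with one quadratic criterion is the $H_\infty$ problem [FR8, BB3, ZH22]. It has an explicit solution, and nonlinear controllers bring no improvement [KP9]. With several criteria, the usual methods seek a linear controller, through conservative matrix inequalities [SC18], approximations of growing order [SC17] or local optimization [AN2].

Two other lines of work use nonlinear controllers. Minimax adaptive control [RA16, KR10] expresses the best $\ell^2$ gain over a set of models by a Bellman equation, and derives upper bounds from it. Online control [AG1, SI21, LI11] competes with the best fixed linear controller, for costs and constraints that the controller can evaluate. To our knowledge, none of these works determines the long-run performance that arbitrary controllers can guarantee when there are several criteria and they are not observed.

We determine it here, for every compact family of regular linear models. The answer is a supremum of ordinary $H_\infty$ optimal values. Every level above it can be guaranteed over all horizons at once, with a total excess bounded in terms of the initial state and the peak of the disturbance. The level itself is attained in the limit, and every lower level is excludable. As a special case, if the models have distinct transfer functions from control to measurement, one controller attains the $H_\infty$ optimum of whichever model is true. The models may be unstable, multivariable and of non-minimum phase.

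Several ideas in the proofs are borrowed. The steering rule is Blackwell's, and holding it fixed over blocks comes from [SS19]. Our blocks are delimited by accumulated energy, since there are no recurrence times. Replacing each unobserved payoff by its worst value consistent with the observations is a device used in [MA12] for repeated games and in [BB3, KR10] for linear systems. The use of nonlinear control to remove the asymptotic cost of a fixed uncertainty goes back to Poolla and Shamma [PS15], and identification by inputs that dominate the disturbance appears in [CH5].

Section 2 describes the model. Section 3 states the results and gives two examples. Section 4 collects the tools, Section 5 contains the proofs, and Section 6 discusses the limits of the results.

## 2. The Model

The game is specified by:

(i) Two players, P1 (the controller) and P2 (Nature).

(ii) A compact set $\Theta$ of *models* $\theta=(A,B,C,D,E,F,H,J)$. These are real matrices of fixed dimensions, defining the system

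$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y_t=Cx_t+Fw_t,\qquad z_t=Hx_t+Du_t+Jw_t. \tag{2.1}$$

P2 first chooses $\theta\in\Theta$ and $x_0$, and reveals neither. At stage $t=0,1,2,\dots$:

(iii) P2 chooses the disturbance $w_t$.

(iv) P1 observes the measurement $y_t$ and chooses the control $u_t$.

(v) The performance output $z_t$ and the next state are generated. P1 sees neither of them.

A *strategy* of P1 gives $u_t$ as a measurable function of $y_0,\dots,y_t$ and, possibly, of a private random element. The strategies we construct are deterministic, and their guarantees hold for each disturbance sequence separately. It is therefore immaterial what P2 observes.

We impose the usual conditions of $H_\infty$ theory throughout.

**Assumption A.** For each $\theta\in\Theta$, the pair $(A,B)$ is stabilizable and $(C,A)$ is detectable. For every complex $\zeta$ with $|\zeta|=1$,

$$\begin{pmatrix}A-\zeta I&E\\ C&F\end{pmatrix}\ \text{has full row rank},\qquad \begin{pmatrix}A-\zeta I&B\\ H&D\end{pmatrix}\ \text{has full column rank}.$$

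The set $\Theta$ represents both uncertainty and multiple objectives. Models may differ in their dynamics, in the way the disturbance enters, or only in the output being judged.

For instance, let one plant have outputs $z^1,\dots,z^d$, each satisfying Assumption A. Suppose the vector of ratios (power of $z^i$)/(power of $w$) is to lie in a set $Q\subset\mathbb R^d_+$ which is compact, convex, downward closed and has nonempty interior. Take one model, with $z=(\sqrt{q_i}\,z^i)_i$, for each $q\ge0$ such that $\max_{\alpha\in Q}\langle q,\alpha\rangle=1$. The requirement then says that in every model the power of $z$ is at most that of $w$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $\ell^2=\ell^2(\mathbb Z)$. The signals that vanish at negative times form the subspace $\ell^2_+$. Transfer functions are identified with convolution operators, $\zeta^{-1}$ being the unit delay. A *linear controller* is causal, time-invariant and finite-dimensional. The letter $c$ denotes constants that do not depend on $\theta$, $x_0$, $w$ or time.

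## 3. Approachability: Definitions and Main Results

For a level $\gamma\ge0$, define the *excess* at time $T$ by

$$V_T(\gamma)=|x_T|^2+\sum_{t<T}\big(|z_t|^2-\gamma^2|w_t|^2\big). \tag{3.1}$$

The terminal term prevents P1 from keeping $z$ small at the price of internal instability; see Proposition 4.1(b).

**Definition.** The level $\gamma$ is *approachable* if P1 has a strategy with the following property. For all $R,\varepsilon>0$ there is a $T_0$ such that $V_T(\gamma)\le\varepsilon T$ whenever $T\ge T_0$, $\theta\in\Theta$ and $|x_0|+\sup_t|w_t|\le R$.

The level $\gamma$ is *excludable* if there are models $\theta_1,\dots,\theta_m\in\Theta$, a probability vector $\lambda$, a number $\delta>0$, and bounded random initial states and disturbances $(x_0^k,w^k)$ such that, for every strategy of P1,

$$\liminf_{T\to\infty}\frac1T\sum_k\lambda_kV_T^k(\gamma)\ge\delta\quad\text{a.s.} \tag{3.2}$$

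Here $V^k_T$ refers to the play against $(\theta_k,x_0^k,w^k)$. P1's random element is the same in all $m$ plays, and is independent of P2's variables. □

An excludable level cannot be approached even by a randomized strategy in the weaker sense of non-uniform almost sure convergence. A linear controller that stabilizes all the models approaches $\gamma$ exactly when all its closed-loop $H_\infty$ norms are at most $\gamma$. For such controllers, the definition is thus the classical multi-objective specification.

Let $P_\theta(\zeta)=C(\zeta I-A)^{-1}B$. The models that share a transfer function $P$ form a *class* $\Theta_P$, which is compact. All models of a class have the same internally stabilizing linear controllers.

Take $\theta_1,\dots,\theta_m$ in one class, repetitions allowed, and close the loop around each with the same stabilizing linear controller. Call $w^1,\dots,w^m\in\ell^2$ *indistinguishable* if the $m$ loops, driven by these disturbances, have the same signals $(y,u)$. This property does not depend on the controller (see Section 4). For a positive probability vector $\lambda$, put

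$$\gamma(\theta_1,\dots,\theta_m;\lambda)^2=\inf\ \sup\ \frac{\sum_k\lambda_k\|z^k\|^2}{\sum_k\lambda_k\|w^k\|^2}. \tag{3.3}$$

The infimum is over stabilizing linear controllers, and the supremum is over nonzero indistinguishable tuples. This is a single-objective $H_\infty$ problem with rational data, written out in (4.4). Define

$$\gamma^*(\theta)=\sup\big\{\gamma(\theta_1,\dots,\theta_m;\lambda):\ m\ge1,\ \lambda,\ \theta_1,\dots,\theta_m\text{ in the class of }\theta\big\}. \tag{3.4}$$

The function $\gamma^*$ is constant on classes. It is finite, because one controller stabilizes a whole compact class.

**Theorem 1**

Suppose Assumption A holds, and let $g:\Theta\to\mathbb R$ be continuous with $g>\gamma^*$. Then P1 has a deterministic strategy, and there is a constant $\beta$, such that for all $\theta$, $x_0$, $w$ and $T\geq 1$,

$$V_T(g(\theta))\le\beta\Big(1+|x_0|^2+\max_{t<T}|w_t|^2\Big). \tag{3.5}$$

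If $\Theta$ is a single class, one can also ensure that $|x_t|+|u_t|\le\beta(|x_0|+\max_{s\le t}|w_s|)$. □

The strategy needs no knowledge of the horizon or of a bound on the disturbance. Within a class, it switches among finitely many linear controllers, each chosen for one weight vector in (3.3). The next theorem shows that no strategy can improve on the threshold.

**Theorem 2**

Suppose Assumption A holds. Then $\gamma^*$ is upper semicontinuous, and:

(a) P1 has a single deterministic strategy such that, for every $\theta\in\Theta$ and $R>0$,

$$\limsup_{T\to\infty}\ \sup_{|x_0|+\sup_t|w_t|\le R}\ \frac1T\,V_T(\gamma^*(\theta))\le0.$$

(b) A level $\gamma$ is approachable if and only if $\gamma\ge\max_\Theta\gamma^*$.

(c) Every level $\gamma<\gamma^*(\theta)$ is excludable, using models from the class of $\theta$ and disturbances that are moving averages of one sequence of independent random signs. □

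Every level is therefore either approachable or excludable. By (a) and (c), telling P1 the transfer function $P_\theta$ would not lower the level he can guarantee on its class. Since copies of one model in (3.3) never give more than the case $m=1$, we also have:

**Corollary**

If Assumption A holds and distinct models of $\Theta$ have distinct transfer functions $P_\theta$, then $\gamma^*(\theta)$ is the ordinary $H_\infty$ optimum of $\theta$. One strategy attains it for every $\theta\in\Theta$, in the sense of Theorem 2(a). □

**Example 1 (the half-space test is insufficient).** Consider a memoryless system with disturbance $(w_1,w_2)$, measurement $y=w_1$, and two outputs

$$z^\pm=w_1\pm(u+w_2).$$

For weights $(\lambda,1-\lambda)$, the control $u=(1-2\lambda)y$ gives

$$\lambda|z^+|^2+(1-\lambda)|z^-|^2=4\lambda(1-\lambda)w_1^2+w_2^2\le|w|^2.$$

So every weighted combination of the two specifications can be met at level 1.

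In (3.3), however, the two copies may use $w_2^\pm=\pm w_1$. Then $z^\pm=2w_1\pm u$, and with equal weights the ratio is at least 2. Since $u=0$ achieves level $\sqrt2$, we get $\gamma^*=\sqrt2$.

**Example 2 (nonlinearity and the peak term are needed).** Take two scalar models

$$y=G_\pm w,\qquad G_\pm=(1\pm\tfrac12\zeta^{-1})^n,\qquad z_t=y_t-u_{t-1},$$

realized by shift registers. Here $P=0$, and a stabilizing linear controller is $u=Yy$ with $Y$ stable.

Let $X$ be the stable and stably invertible spectral factor of $\lambda|G_+|^{-2}+(1-\lambda)|G_-|^{-2}$. The mean of $\log|G_\pm|$ over the circle is zero, so concavity of the logarithm gives $|X(\infty)|\ge1$. The choice $1-\zeta^{-1}Y=X/X(\infty)$ makes the ratio in (3.3) equal to $|X(\infty)|^{-2}\le1$. As $w_t$ enters $z_t$ with coefficient 1, we get $\gamma^*=1$.

On the other hand, $\max_\pm|G_\pm|\ge(5/4)^{n/2}$ everywhere on the circle, and $\|1-\zeta^{-1}Y\|_\infty\ge1$. Hence no stabilizing linear controller approaches a level below $(5/4)^{n/2}$.

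Finally, let $x_0=0$ and $w=(b,0,0,\dots)$. The two models give the same $y_0$, hence the same $u_0$, while $y_1=\pm nb/2$. In one of them, $z_0^2+z_1^2\ge(1+n^2/4)b^2$. For constant levels with $1<g^2<1+n^2/4$, the right side of (3.5) must therefore grow quadratically with the peak, even if the terminal term is dropped from (3.1).

## 4. Preparatory Results

We begin with two estimates that hold whatever the players do.

**Proposition 4.1**

There are $c$ and $a\in(0,1)$ such that every trajectory of every model satisfies:

(a) $|x_t|\le c\,(|x_0|+\max_{s<t}|w_s|+\mu_t)$, where $\mu_t=\sum_{s<t}a^{t-s}(|y_s|+|u_s|)$.

(b) $\sum_{t<T}(|x_t|^2+|y_t|^2+|u_t|^2)\le c\big(|x_0|^2+|x_T|^2+\sum_{t<T}(|z_t|^2+|w_t|^2)\big)$.

*Proof.* (a) For any matrix $L$,

$$x_{t+1}=(A-LC)x_t+Bu_t+Ly_t+(E-LF)w_t.$$

An $L$ that makes $A-LC$ stable does so on a neighbourhood of $\theta$, with a uniform exponential bound. Finitely many such neighbourhoods cover $\Theta$.

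(b) Let primes denote signals set to zero outside $[0,T)$. Then

$$Ax'_t+Bu'_t-x'_{t+1}=-Ew'_t-x_0\mathbf 1_{t=-1}+x_T\mathbf 1_{t=T-1},\qquad Hx'_t+Du'_t=z'_t-Jw'_t.$$

The left sides are obtained by applying the second matrix of Assumption A to $(x',u')$. By compactness, its least singular value is bounded away from zero, uniformly in $\theta$ and $|\zeta|=1$. Parseval's identity now bounds $x'$ and $u'$, and (2.1) bounds $y'$. □

Next we introduce the Youla coordinates of a class $\Theta_P$. Fix one of its models, with matrices $A_0,B_0,C_0$. Choose $K,L$ so that $A_0+B_0K$ and $A_0-LC_0$ are stable, and set

$$\xi_{t+1}=A_0\xi_t+B_0u_t+Le_t,\qquad e_t=y_t-C_0\xi_t,\qquad v_t=u_t-K\xi_t. \tag{4.1}$$

Unless stated otherwise, $\xi_0=0$. Each of the pairs $(y,u)$ and $(e,v)$ is obtained from the other by a fixed stable causal filter. We may thus regard P1 as observing $e$ and choosing $v$.

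For a model $\theta$, equations (2.1) and (4.1) form a system with state $(x,\xi)$ and inputs $(w,v)$. Write its transfer functions as

$$e=G_\theta w+\Delta_\theta v,\qquad z=Z_\theta w+U_\theta v. \tag{4.2}$$

**Proposition 4.2**

This system is uniformly exponentially stable for $\theta$ in some compact neighbourhood $\mathcal N$ of $\Theta_P$ in $\Theta$. Moreover:

(a) The impulse responses in (4.2) are continuous in $\theta\in\mathcal N$ in the $\ell^1$ norm, and $\Delta_\theta=0$ on $\Theta_P$.

(b) The stabilizing linear controllers of $\Theta_P$ are exactly $v=Ye$, with $Y$ stable, causal and real-rational.

(c) For $\theta\in\mathcal N$ and $|\zeta|=1$, $G_\theta(\zeta)$ has full row rank and $U_\theta(\zeta)$ has full column rank.

*Proof.* For the reference model, stability and (b) are the Youla parametrization. Internal stability is the same for all stabilizable and detectable realizations of $P$. For both facts, see [ZH22, Chapter 12]. Uniform stability and continuity on a neighbourhood follow by compactness.

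The transfer function $\Delta_\theta$ depends only on $P_\theta$. It vanishes for the reference model, in which $v$ does not affect $x-\xi$.

For (c), fix $\zeta$ and a vector $e$. Put $\xi=(\zeta I-A_0-B_0K)^{-1}Le$, $u=K\xi$ and $y=C_0\xi+e$. By Assumption A, the equations $(A-\zeta I)x+Ew=-Bu$ and $Cx+Fw=y$ have a solution. Then $G_\theta(\zeta)w=e$.

If $U_\theta(\zeta)v=0$, the steady-state response to $v$ satisfies $(A-\zeta I)x+Bu=0$ and $Hx+Du=0$. Hence $x$, $u$ and $y$ vanish. Then $\zeta\xi=(A_0-LC_0)\xi$, so $\xi=0$ and $v=0$. □

Let $\theta_1,\dots,\theta_m\in\Theta_P$, and write $G_k$ for $G_{\theta_k}$, and so on. A tuple is indistinguishable exactly when

$$G_1w^1=\dots=G_mw^m. \tag{4.3}$$

In the coordinates $(\sqrt{\lambda_k}\,w^k)_k$, let $\Pi(\zeta)$ be the orthogonal projection onto the subspace (4.3). This subspace is the kernel of a rational matrix of full row rank on the circle, so $\Pi$ is real-rational with no poles there. Put

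$$Z=\operatorname{diag}(Z_k)\,\Pi,\qquad U=(\sqrt{\lambda_k}\,U_k)_k,\qquad G=\lambda_1^{-1/2}(G_1\ 0\ \cdots\ 0)\,\Pi,$$

where $U$ is a block column. On the circle, $U$ has full column rank and $G$ has full row rank. Then

$$\gamma(\theta_1,\dots,\theta_m;\lambda)=\inf_Y\|Z+UYG\|_\infty. \tag{4.4}$$

We use the classical distance formula for this four-block problem.

**Theorem 4.3** ([FR8, Chapter 8], [FF7, Chapter IX])

Let $Z,U,G$ be real-rational matrices without poles on the unit circle, with $U$ of full column rank and $G$ of full row rank there. Then

$$\inf_Y\|Z+UYG\|_\infty=\sup\Big\{\inf_{v\in\ell^2_+}\|Zw+Uv\|:\ \|w\|\le1,\ Gw\in\ell^2_+\Big\},$$

where $Y$ ranges over the bounded causal transfer functions. □

The usual normalized form of this theorem is obtained by spectral factorization of $U^*U$ and $GG^*$. The infimum is unchanged if $Y$ is restricted to real filters of finite impulse response (FIR). Indeed, real coefficients are obtained by symmetrization, and the Fejér means of $Y$ do as well in the limit because $Z,U,G$ are continuous.

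**Proposition 4.4**

Let $\gamma<\gamma(\theta_1,\dots,\theta_m;\lambda)$. There are $h^1,\dots,h^m\in\ell^1(\mathbb Z)$ and $\delta>0$ such that $G_1h^1=\dots=G_mh^m\in\ell^2_+$ and

$$\sum_k\lambda_k\big(\|Z_kh^k+U_kf\|^2-\gamma^2\|h^k\|^2\big)\ge\delta\qquad\text{for all }f\in\ell^2_+. \tag{4.5}$$

*Proof.* Apply Theorem 4.3 to (4.4) and replace $w$ by $\Pi w$. This gives such a tuple in $\ell^2$, with common image $e\in\ell^2_+$. With $G_k^\dagger=G_k^*(G_kG_k^*)^{-1}$,

$$h^k=G_k^\dagger e+(I-G_k^\dagger G_k)h^k.$$

On the right side, truncate $e$ and $h^k$ to a long finite interval. The resulting tuple lies in $\ell^1$, since the filters are rational without poles on the circle. Its common image is the truncation of $e$. It is close in $\ell^2$ to the original tuple, and distance to a subspace is continuous, so (4.5) persists with a smaller $\delta$. □

The last tool is a case of the strong law for locally square-integrable martingales.

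**Theorem 4.5** ([SH20, Chapter VII])

Let $(\mathcal F_t)$ be a filtration and let $v_t$ be $\mathcal F_t$-measurable. Let $\chi_t$ be an $\mathcal F_{t+1}$-measurable fair sign, independent of $\mathcal F_t$. Then

$$\sum_{t<T}\chi_tv_t=o\Big(T+\sum_{t<T}|v_t|^2\Big)\quad\text{a.s.}\qquad\square$$

## 5. Proofs of the Main Results

The main step is to treat one class together with the models near it.

**Proposition 5.1**

Let $\gamma$ exceed the value of $\gamma^*$ on the class $\Theta_P$. There are a relatively open set $\mathcal O\supset\Theta_P$, a deterministic strategy $\sigma_P$ and a constant $c$ such that the following hold for $\theta\in\mathcal O$ and $T\ge1$, with $W=|x_0|+\max_{t<T}|w_t|$.

(a) Under $\sigma_P$, $V_T(\gamma)\le cW^2$. Also, $|x_{t+1}|$, $|y_t|$ and $|u_t|$ are at most $cW$ for $t<T$.

(b) Under arbitrary controls, $V_T(\gamma)\le c\big(W^2+\sum_{t<T}(|y_t|^2+|u_t|^2)\big)$.

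*Proof.* We construct a payoff vector that P1 can observe, steer its sum, and then compare that sum with the true excess.

(i) *Observable payoffs.* Fix $\gamma_1$ with $\gamma^*<\gamma_1<\gamma$ on $\Theta_P$. For $\theta\in\mathcal N$, $|\zeta|=1$ and complex vectors $e,v$, let

$$\Phi_\theta(\zeta;e,v)=\sup\big\{|Z_\theta w+U_\theta v|^2-\gamma^2|w|^2:\ G_\theta w+\Delta_\theta v=e\big\}, \tag{5.1}$$

with all transfer functions evaluated at $\zeta$.

For $\theta\in\Theta_P$, the case $m=1$ of (4.4) shows that $|Z_\theta w|\le\gamma_1|w|$ on $\ker G_\theta(\zeta)$. This kernel varies continuously with $(\theta,\zeta)$. After shrinking $\mathcal N$, the maximization in (5.1) is therefore strictly concave for all $\theta\in\mathcal N$. Hence $\Phi_\theta$ is a Hermitian form in $(e,v)$ whose matrix is continuous in $(\theta,\zeta)$.

Take any $\theta_1,\dots,\theta_m\in\Theta_P$ and any probability vector $\lambda$. By (4.4), with zero weights omitted, some real causal FIR filter $Y$ satisfies

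$$\sum_k\lambda_k\big(|Z_kw^k+U_kYe|^2-\gamma_1^2|w^k|^2\big)\le0\quad\text{whenever }G_kw^k=e\text{ for all }k, \tag{5.2}$$

at every point of the circle. It follows that

$$\sum_k\lambda_k\Phi_{\theta_k}(\zeta;e,Ye)\le-2\eta|e|^2,\qquad\|Y\|_\infty\le c_0, \tag{5.3}$$

where $\eta>0$ and $c_0$ do not depend on $m$, the models or $\lambda$. The first inequality uses $\gamma>\gamma_1$ and $|e|\le c|w^k|$. For the second, put $w^k=G_k^\dagger e$ in (5.2) and use the uniform lower bound on the singular values of $U_\theta$.

Choose $\eta'>0$ with $\eta'(1+c_0^2)<\eta$. For each $\theta'\in\Theta_P$, a suitable Fejér mean of $\Phi_{\theta'}+\frac12\eta' I$ is a Hermitian trigonometric polynomial $\Psi$, with real coefficients, such that

$$\Phi_{\theta'}+\tfrac14\eta'I\le\Psi\le\Phi_{\theta'}+\eta'I.$$

Thus $\Phi_\theta\le\Psi$ for all $\theta$ in a neighbourhood of $\theta'$. Cover $\Theta_P$ by finitely many of these neighbourhoods $\mathcal O_1,\dots,\mathcal O_m\subset\mathcal N$, with centres $\theta_k$ and polynomials $\Psi_k$.

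By (5.3), each probability vector $\lambda$ admits an FIR filter $Y_\lambda$ with

$$\sum_k\lambda_k\Psi_k(\zeta;e,Y_\lambda e)<-\eta|e|^2\qquad(|\zeta|=1,\ e\ne0). \tag{5.4}$$

The same filter works for nearby $\lambda$. By compactness of the simplex, we may take $\lambda\mapsto Y_\lambda$ to be measurable with finite range.

Let $N$ bound the degrees of all these filters and polynomials, and write $\Psi_k=\sum_{|j|\le N}\Psi_{k,j}\zeta^{-j}$. Put $s_t=(e_t,v_t)$, with $s_t=0$ for $t<0$. Define $r(t)\in\mathbb R^m$ by

$$r_k(t)=s_t^{\mathsf T}\Psi_{k,0}s_t+2\sum_{j=1}^Ns_t^{\mathsf T}\Psi_{k,j}s_{t-j}.$$

P1 can compute this vector. For any signal $s\in\ell^2$, the sum $\sum_tr_k(t)$ equals the mean over the circle of the form $\Psi_k$ evaluated at the Fourier transform of $s$.

(ii) *Steering.* Put

$$S(t)=\sum_{i<t}r(i),\qquad p(t)=\max_{i<t}|e_i|.$$

For a constant $\nu>0$ to be chosen, set $T_0=0$ and

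$$T_{n+1}=\inf\Big\{t>T_n:\ \sum_{T_n\le i<t}|e_i|^2>\nu\,p(t)^2\Big\}.$$

On the block $[T_n,T_{n+1})$, the strategy $\sigma_P$ plays $v=Y_\lambda e$. Here $\lambda$ is proportional to the componentwise positive part $S(T_n)^+$, and is arbitrary if that part is zero.

Let $T_n<t\le T_{n+1}$. Write $p=p(t)$, $\bar r=S(t)-S(T_n)$ and $\mathcal E=\sum_{T_n\le i<t}|e_i|^2$. We claim that

$$\langle\lambda,\bar r\rangle\le-\eta\mathcal E+c_1p^2, \tag{5.5}$$

with $c_1$ independent of $\nu$.

To see this, let $e'$ be $e$ restricted to $[T_n,t)$, and form $r'$ from $(e',Y_\lambda e')$. By (5.4), $\sum_i\langle\lambda,r'(i)\rangle\le-\eta\mathcal E$. Now $r'(i)=r(i)$ for $T_n+2N\le i<t$, and $r'$ vanishes outside $[T_n,t+N)$. The remaining terms of the two sums number at most $5N$, and each is at most $cp^2$ in size. This proves (5.5).

Choose $\nu=(c_1+1)/\eta$. Over a completed block we then have $\langle\lambda,\bar r\rangle\le-p^2$. For any part of a block, $\mathcal E\le(\nu+1)p^2$. Since $|r(i)|\le c\sum_{j=0}^{2N}|e_{i-j}|^2$, this gives $|\bar r|\le c_2p^2$. Hence, with $p=p(T_{n+1})$,

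$$|S(T_{n+1})^+|^2\le|S(T_n)^++\bar r|^2\le|S(T_n)^+|^2-2p^2|S(T_n)^+|+c_2^2p^4.$$

If $|S(T_n)^+|\ge c_2^2p^2/2$, the norm does not increase over the block. Otherwise it ends at most at $(c_2^2/2+c_2)p^2$. As $p(\cdot)$ is nondecreasing, induction and the bound on $|\bar r|$ give

$$S_k(t)\le(c_2^2/2+2c_2)\,p(t)^2\qquad\text{for all }k,t. \tag{5.6}$$

Only finitely many filters are used, so $|v_t|\le c_3\,p(t+1)$. Let $\mathcal O$ consist of those $\theta\in\bigcup_k\mathcal O_k$ for which $c_3\|\Delta_\theta\|_{\ell^1}<\frac12$. This set is open and contains $\Theta_P$. On it, (4.2) gives $p(T)\le cW+\frac12p(T)$. Thus $p(T)\le cW$, and the signal bounds in (a) follow.

(iii) *Comparison with the excess.* Let $\theta\in\mathcal O\cap\mathcal O_k$, allow arbitrary controls, and put $W'=W+\max_{t<T}|v_t|$. Let $w',v'$ be $w,v$ restricted to $[0,T)$. Let $e',z'$ be the corresponding outputs of (4.2), and form $r'$ from $(e',v')$. By (5.1), the inequality $\Phi_\theta\le\Psi_k$ and Parseval's identity,

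$$\|z'\|^2-\gamma^2\|w'\|^2\le\sum_tr'_k(t).$$

All these signals, and $x_T$, are bounded by $cW'$. On $[0,T)$, the differences $z-z'$ and $e-e'$ are exponentially decaying responses to $x_0$. After time $T$, $v'$ vanishes and $e'$ decays exponentially. The differences and the tail therefore have $\ell^1$ norm at most $cW'$, and so

$$V_T(\gamma)\le S_k(T)+cW'^2. \tag{5.7}$$

Under $\sigma_P$, (5.6) and (5.7) prove (a). For arbitrary controls, both $S_k(T)$ and $\max_{t<T}|v_t|^2$ are at most $c\sum_{t<T}|s_t|^2$. By (4.1), this is at most $c\sum_{t<T}(|y_t|^2+|u_t|^2)$, which proves (b). □

**Proof of Theorem 1.** If $\Theta$ is a single class, apply Proposition 5.1 with $\gamma=\min g$. In general, P1 will locate the class by experiments of growing amplitude.

(i) *The experiment.* For each class, apply Proposition 5.1 at a level $\gamma_P$ strictly between $\gamma^*$ and $\min_{\Theta_P}g$. Shrink the resulting set $\mathcal O_P$ so that $g^2-\gamma_P^2$ has a positive lower bound on it.

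Let $u^\circ$ be the finite input sequence that applies, to each control coordinate in turn, a unit pulse followed by $2\dim x$ zeros. Let $\pi(\theta)$ be the measurement record it produces when $x_0=0$ and $w=0$.

The map $\pi$ is continuous, and $\pi(\theta)=\pi(\theta')$ exactly when $P_\theta=P_{\theta'}$. Indeed, by the Cayley–Hamilton theorem, the first $2\dim x$ Markov parameters determine the first column of $P_\theta$. One then subtracts its response and proceeds to the next column. We may thus write $\pi(P)$.

Since $\Theta\setminus\mathcal O_P$ is compact, there is a $\delta_P>0$ such that $|\pi(\theta)-\pi(P)|<3\delta_P$ implies $\theta\in\mathcal O_P$. Cover $\pi(\Theta)$ by finitely many open balls with centres $\pi(P_i)$ and radii $\delta_{P_i}$. Let $\delta$ be the least radius, and choose $\eta>0$ with $g^2-\gamma_{P_i}^2\ge\eta$ on each $\mathcal O_{P_i}$.

Given an estimate $\hat\pi$, select the first $i$ with $|\hat\pi-\pi(P_i)|<2\delta_{P_i}$, or $i=1$ if there is none. Then

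$$|\hat\pi-\pi(\theta)|\le\delta\quad\Longrightarrow\quad\theta\in\mathcal O_{P_i}. \tag{5.8}$$

(ii) *The strategy.* It uses constants $M\ge1$, $\Lambda\ge2$ and $\Gamma$, which will be chosen in this order. Phase $j=0,1,\dots$ starts at time $t_j$ and has amplitude $b_j$, with $t_0=0$ and $b_0=1$. In phase $j$:

- Apply $b_ju^\circ$. Let $\hat\pi$ be the observed record divided by $b_j$, select $i$, and start $\sigma_{P_i}$ afresh.
- Replace by zero any control whose norm would exceed $Mb_j$.
- End the phase after the first stage $t$ at which $|y_t|>Mb_j$ or $\sum_{s=t_j}^t(|y_s|^2+|u_s|^2)>\Gamma b_j^2$. Then set $b_{j+1}=\Lambda\max(b_j,|y_t|/M)$.

Fix a play and a horizon $T$, and put $W=1+|x_0|+\max_{t<T}|w_t|$. We may assume $w_t=0$ for $t\ge T$.

All measurements and controls before $t_j$ have norm at most $Mb_j/\Lambda$. By Proposition 4.1(a),

$$|x_{t_j}|\le c_4(W+Mb_j/\Lambda), \tag{5.9}$$

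where $c_4$ depends only on $\Theta$. In the same way, the last measurement of phase $j$ has norm at most $c(W+Mb_j)$. Hence, with $c_5$ depending also on $M$ and $\Lambda$,

$$2b_j\le b_{j+1}\le c_5(W+b_j). \tag{5.10}$$

By linearity and compactness, there is an $\varepsilon\in(0,1)$ such that $|x_{t_j}|+W\le\varepsilon b_j$ forces $|\hat\pi-\pi(\theta)|\le\delta$. In that situation, (5.8) and Proposition 5.1(a) bound all measurements and controls of the phase by a fixed multiple of $b_j$. Choose $M\ge 1$ to be at least this multiple.

Next choose $\Lambda\geq 2$ with $c_4M/\Lambda\le\varepsilon/2$, and put $\kappa=2(c_4+1)/\varepsilon$. Call phase $j$ *regular* if $b_j\ge\kappa W$. By (5.9), every regular phase is in the situation just described. Phase 0 is not regular, and all phases after a regular one are regular.

(iii) *Regular phases.* The experiment has fixed length and signals of order $b_j$. Together with Proposition 5.1(a), this gives, on each initial segment $[t_j,t)$ of a regular phase,

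$$|x_t|^2+\sum_{t_j\le s<t}\big(|z_s|^2-g(\theta)^2|w_s|^2\big)\le c_6b_j^2-\eta\sum_{t_j\le s<t}|w_s|^2. \tag{5.11}$$

Proposition 4.1(b) then yields, on the same segment,

$$\sum(|y_s|^2+|u_s|^2)\le c_7\Big(b_j^2+\sum|w_s|^2\Big).$$

The constants $c_6,c_7$ do not depend on $\Gamma$.

A regular phase can end only through the energy test. If it ends, then $b_{j+1}=\Lambda b_j$, and its disturbance energy is at least $(\Gamma/c_7-1)b_j^2$. Choose $\Gamma$ so that

$$\eta(\Gamma/c_7-1)\ge c_6\Lambda^2.$$

The negative term in (5.11) for a completed phase then pays for the term $c_6b_{j+1}^2$ of the next one.

Let $j_0$ be the first regular phase, and suppose that it starts before $T$. Summing (5.11) and using (5.10),

$$|x_T|^2+\sum_{t_{j_0}\le s<T}\big(|z_s|^2-g(\theta)^2|w_s|^2\big)\le c_6b_{j_0}^2\le cW^2. \tag{5.12}$$

(iv) *The earlier phases.* Let $T'=t_{j_0}$, or $T'=T$ if no regular phase starts before $T$. The energy of $(y,u)$ in phase $j$ is at most $\Gamma b_j^2$, plus $2M^2b_{j+1}^2$ if the phase is completed. The phases in $[0,T')$ have $b_j<\kappa W$, so by (5.10) their total energy is at most $cW^2$.

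The model $\theta$ lies in some $\mathcal O_{P_i}$. Proposition 5.1(b) therefore gives $V_{T'}(g(\theta))\le cW^2$. Adding (5.12) when $T'<T$ proves (3.5). □

**Proof of Theorem 2.** We prove (c) first, then the semicontinuity, and finally (a) and (b).

(i) *The excluding disturbances.* Let $\gamma<\gamma^*(\theta)$. Choose $\theta_1,\dots,\theta_m$ in the class of $\theta$, and $\lambda$, with $\gamma<\gamma(\theta_1,\dots,\theta_m;\lambda)$. Take $h^k$ and $\delta$ from Proposition 4.4. Let $(\chi_t)_{t\in\mathbb Z}$ be independent fair signs, and put

$$w_t^k=\sum_{j\in\mathbb Z}h_j^k\,\chi_{t-j}.$$

These processes are bounded and stationary.

Run the stable system (2.1), (4.1) for $\theta_k$ over the negative times, with inputs $w^k$ and $v=0$. Let $x_0^k$ be the resulting state, which is bounded. For the analysis, keep the resulting value of $\xi_0$ as well, and continue (4.1) with P1's actual controls.

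Since $\Delta_{\theta_k}=0$, the signal $e=G_kw^k$ is the same in all $m$ plays. Since $G_kh^k\in\ell^2_+$, the value $e_t$ depends only on $(\chi_s)_{s\le t}$. By (4.1), $\xi_0$ is also common to the plays, and is determined by the past of $e$.

By induction, $y$, $u$ and $v$ are the same in all plays. Moreover, $v_t$ depends only on $(\chi_s)_{s\le t}$ and on P1's random element. Finally, $z^k=Z_kw^k+U_kv$.

By Theorem 4.5, almost surely,

$$\frac1T\sum_{t<T}\chi_{t-i}\chi_{t-j}\to\mathbf 1_{i=j}\quad(i,j\in\mathbb Z),\qquad\sum_{t<T}\chi_{t+j}v_t=o\Big(T+\sum_{t<T}|v_t|^2\Big)\quad(j\ge1). \tag{5.13}$$

Fix such an outcome. As $h^k\in\ell^1$, we have $\frac1T\sum_{t<T}|w^k_t|^2\to\|h^k\|^2$.

(ii) *The lower bound.* Let $T\to\infty$ along a sequence that realizes the lower limit in (3.2). We may assume this limit is finite. Each $V_T^k/T$ is bounded below, so each is also bounded above along the sequence. Proposition 4.1(b) and (4.1) then give $\sum_{t<T}|v_t|^2=O(T)$.

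For a signal $s$, write $\hat s_j=\lim\frac1T\sum_{t<T}s_t\chi_{t-j}$ when these limits exist. Expand the average of $|s_t-\sum_{|j|\le n}\hat s_j\chi_{t-j}|^2$, use (5.13), and let $n\to\infty$. This gives Bessel's inequality

$$\|\hat s\|^2\le\liminf\frac1T\sum_{t<T}|s_t|^2. \tag{5.14}$$

Pass to a subsequence on which $\hat v_j$ exists for every $j$. By (5.14), $\hat v\in\ell^2$. By (5.13), $\hat v_j=0$ for $j<0$.

For $s=v$, the averages defining $\hat s_j$ are bounded uniformly in $j$, also after deleting terms. Deleting a fixed number of terms changes them by $O(T^{-1/2})$. Dominated convergence therefore lets us pass the limits through the summable impulse response of $U_k$. The same holds for the bounded signal $w^k$, and we obtain

$$\hat z^k=Z_kh^k+U_k\hat v.$$

Apply (5.14) to each $z^k$, and then (4.5) with $f=\hat v$. The lower limit in (3.2) is at least $\delta$, which proves (c).

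(iii) *Semicontinuity.* Let $\theta_n\to\theta$ and $\gamma>\gamma^*(\theta)$. Take $\mathcal O$ from Proposition 5.1 for the class of $\theta$. As $\pi$ is continuous and $\Theta\setminus\mathcal O$ is compact, the whole class of $\theta_n$ lies in $\mathcal O$ for large $n$.

On $\mathcal O$, one strategy keeps $V_T(\gamma)$ bounded above for bounded disturbances. By (c), $\gamma^*(\theta_n)\le\gamma$. Thus $\gamma^*$ is upper semicontinuous, and it attains its maximum.

(iv) *Attaining the threshold.* Put

$$g_j(\theta)=\frac1j+\max_{\theta'\in\Theta}\big(\gamma^*(\theta')-j|\theta-\theta'|\big).$$

These functions are continuous, decrease pointwise to $\gamma^*$, and satisfy $\gamma^*<g_j\le\max\gamma^*+1/j$. Let $\sigma^j$ and $\beta_j$ be given by Theorem 1 for $g_j$.

P1 starts $\sigma^j$ afresh at time $\tau_j$. Here $\tau_1=0$, and $\tau_{j+1}$ is the first $t>\tau_j$ such that

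$$t\ge(\beta_1+\dots+\beta_{j+1})^4\qquad\text{and}\qquad\mu_t\le t^{1/4},$$

where $\mu_t$ is the observable quantity of Proposition 4.1(a).

Consider the plays with $|x_0|+\sup_t|w_t|\le R$. In these plays,

$$|x_{\tau_j}|\le c\,(R+\tau_j^{1/4}). \tag{5.15}$$

We claim that each $\tau_j$ is bounded uniformly over these plays and over $\theta$. Suppose this holds up to index $j$. Apply (3.5), (5.15) and Proposition 4.1(b) to each of the first $j$ periods. This gives

$$\sum_{s\le t}\mu_s^2\le c(j,R)\,(1+t)\qquad\text{for finite }t\le\tau_{j+1}.$$

If $t$ is large and $\tau_{j+1}>2t$, then $\mu_s>s^{1/4}$ throughout $[t,2t]$. Hence $\sum_{s\le2t}\mu_s^2\ge t^{3/2}$. For $t$ beyond a bound depending only on $j$ and $R$, this is a contradiction, and the claim follows.

Let $j(t)$ be the index in force at time $t$. By the claim, $j(t)\to\infty$ uniformly. Summing (3.5) over the periods and using (5.15), we get for every level $\gamma$

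$$V_T(\gamma)\le c\,(\beta_1+T^{1/4})(1+R^2+T^{1/2})+R^2\sum_{t<T}\big(g_{j(t)}(\theta)^2-\gamma^2\big)^+.$$

For $\gamma=\gamma^*(\theta)$, the right side is $o(T)$, which proves (a). For $\gamma\ge\max\gamma^*$, it is $o(T)$ uniformly in $\theta$, so $\gamma$ is approachable. Smaller levels are excludable by (c), and this completes (b). □

## 6. Concluding Remarks

Two kinds of ignorance appear in the model, and the theorems separate them. Uncertainty about the effect of the control can be removed by experiments, and has no long-run cost. Ambiguity about the disturbance behind a measurement record cannot be removed in this way, and (3.3) measures its cost exactly.

Recurrence was not needed. A change of linear controller costs a fixed multiple of the squared peak of the signals, and the energy clock makes each block earn more than that cost.

The criterion is weaker than the classical $\ell^2$ gain, which allows no peak term. Example 2 shows that the two optimal levels can differ, and we make no claim about the classical one. We have not estimated $\beta$, which may be very large, or the complexity of evaluating (3.4). With several classes, the experiments can have unbounded amplitude even for bounded disturbances. The state and control nevertheless have bounded average power, by Proposition 4.1(b).

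The proofs use a model that is fixed in time and satisfies the rank conditions of Assumption A. If Nature may change the model during play, experiments have to be repeated and need no longer be negligible. We leave the exact guaranteed level in that case open.

## References

[AG1] Agarwal, N., B. Bullins, E. Hazan, S. Kakade and K. Singh, Online control with adversarial disturbances. Proc. ICML, 2019.

[AN2] Apkarian, P. and D. Noll, Nonsmooth optimization for multidisk $H_\infty$ synthesis. European J. Control 12, 2006.

[BB3] Başar, T. and P. Bernhard, $H^\infty$-Optimal Control and Related Minimax Design Problems, 2nd ed., Birkhäuser, 1995.

[BL4] Blackwell, D., An analog of the minimax theorem for vector payoffs. Pacific J. Math. 6, 1956, 1–8.

[CH5] Chen, X. and E. Hazan, Black-box control for linear dynamical systems. Proc. COLT, 2021.

[FL6] Flesch, J., R. Laraki and V. Perchet, Approachability of convex sets in generalized quitting games. Games Econom. Behav. 108, 2018; arXiv:1609.08870.

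[FF7] Foias, C. and A.E. Frazho, The Commutant Lifting Approach to Interpolation Problems, Birkhäuser, 1990.

[FR8] Francis, B.A., A Course in $H_\infty$ Control Theory, Springer-Verlag, 1987.

[KP9] Khargonekar, P.P. and K. Poolla, Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers. Systems Control Lett. 6, 1986.

[KR10] Kjellqvist, O. and A. Rantzer, Output feedback minimax adaptive control. arXiv:2409.04115, 2024.

[LI11] Liu, X., Z. Yang and L. Ying, Online nonstochastic control with adversarial and static constraints. arXiv:2302.02426, 2023.

[MA12] Mannor, S., V. Perchet and G. Stoltz, A primal condition for approachability with partial monitoring. arXiv:1305.5399, 2013.

[MI13] Milman, E., Approachable sets of vector payoffs in stochastic games. Games Econom. Behav. 56, 2006.

[PE14] Perchet, V., Approachability of convex sets in games with partial monitoring. J. Optim. Theory Appl. 149, 2011; arXiv:1102.4439.

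[PS15] Poolla, K. and J.S. Shamma, Optimal asymptotic robust performance via nonlinear controllers. Internat. J. Control 62, 1995.

[RA16] Rantzer, A., Minimax adaptive control for a finite set of linear systems. Proc. L4DC, 2021; arXiv:2011.10814.

[SC17] Scherer, C.W., Multiobjective $H_2/H_\infty$ control. IEEE Trans. Automat. Control 40, 1995.

[SC18] Scherer, C., P. Gahinet and M. Chilali, Multiobjective output-feedback control via LMI optimization. IEEE Trans. Automat. Control 42, 1997.

[SS19] Shimkin, N. and A. Shwartz, Guaranteed performance regions for Markov models. TR 91-8, Systems Research Center, University of Maryland, 1991. See also: Guaranteed performance regions in Markovian systems with competing decision makers. IEEE Trans. Automat. Control 38, 1993.

[SH20] Shiryayev, A.N., Probability, Springer-Verlag, 1984.

[SI21] Simchowitz, M., K. Singh and E. Hazan, Improper learning for non-stochastic control. Proc. COLT, 2020.

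[ZH22] Zhou, K., J.C. Doyle and K. Glover, Robust and Optimal Control, Prentice Hall, 1996.
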